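# Totally Unimodular Stochastic Lot-Sizing with Lead Time One Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon stochastic lot-sizing with lost sales and without setup costs, whose extensive form is totally unimodular for every lead time. We prove that with lead time one, deciding the exact optimal first order from a given initial stock is PSPACE-complete when the input is a demand distribution written in binary rather than a scenario tree. This holds for independent and identically distributed demands and any fixed positive rational holding and shortage costs.

*Keywords:* Multistage optimization; Total unimodularity; Lost sales; Computational complexity

## 1. Introduction

We consider totally unimodular (TU) multistage stochastic programs whose scenario tree is generated by one demand distribution. Total unimodularity reduces such a program to a linear program, but that linear program is exponentially larger than the input.

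Sun et al. [13] gave sufficient conditions for an extensive form to be TU and applied them to two lot-sizing models. In the model of Huang [8], production is chosen after the demand is seen. In the model of El Agizy [4], it is chosen one level higher in the tree. We ask what happens when the decision moves up one more level, which gives the lost-sales model with lead time one of Karlin and Scarf [9].

The extensive form remains TU, and the state remains a single integer. Nevertheless, with constant costs and independent and identically distributed (i.i.d.) demands, finding the optimal order changes from computing a quantile to a PSPACE-complete problem. The result concerns exact solutions, with the demands, probabilities and initial stock written in binary. For independent demands that need not be identically distributed, we extend it to every fixed positive lead time and zero initial stock.

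Dyer and Stougie [3] proved PSPACE-hardness for multistage programs whose distributions depend on earlier decisions. For two stages, #P-hardness is treated in [3], by Hanasusanto et al. [7] and by Buchheim [1]. The closest inventory result is that of Halman et al. [6], who proved #P-hardness for single-item control with independent, time-varying demands and gave an approximation scheme. Chen et al. [2] studied approximation for lost sales with a fixed lead time. Morton [10] and Zipkin [17] derived bounds and convexity properties for lost-sales models. The difficulty of these models is usually attributed to a state dimension that grows with the lead time; see Xin and Goldberg [16]. We show that the exact problem is already PSPACE-complete in dimension one.

## 2. Preliminaries

Fix a rational holding cost $h>0$ and a rational shortage cost $p>0$. By scaling, we may assume $h+p=1$. The demands in periods $1,\dots,H$ are independent, with finite supports in $\mathbb Z_+$.

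The scenario tree has a root $0$ and a set $\mathcal N$ of other nodes, one for each nonempty demand history. Node $k$ has parent $\alpha(k)$, probability $\omega_k$ and demand $d_k$. Let $I_k$, $u_k$ and $q_k$ be the inventory, shortage and order at node $k$. For a lead time $0\le L<H$, the extensive form is

$$
\begin{aligned}
\min\quad&\sum_{k\in\mathcal N}\omega_k(hI_k+pu_k)\\
\text{s.t.}\quad&I_{\alpha(k)}+q_{\alpha^{L+1}(k)}+u_k-I_k=d_k,\qquad k\in\mathcal N,
\end{aligned}\tag{1}
$$

with all variables in $\mathbb Z_+$. The initial stock $I_0=x$ is given, and the order term is zero if $k$ has no ancestor $L+1$ levels above it. The case $L=0$ has El Agizy's timing. In contrast to [13], we write the balance constraints as equations, so stock cannot be discarded.

**Definition 1.** The input of FIRST ORDER$(L)$ consists of $H$ in unary, together with the demand distributions, $x$ and an integer $\bar q$ in binary. Each distribution is a list of values and rational probabilities. The question is whether (1) has an optimal solution with $q_0\le\bar q$.

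**Theorem 1** (see Schrijver [11, Chapter 19] and [12, Chapter 41]).

(i) *(Hoffman and Kruskal) If $A$ is TU and $b$ is integral, the vertices of $\{y\ge0:Ay=b\}$ are integral.*

(ii) *(Ghouila-Houri) A matrix is TU if and only if every set of its columns can be signed so that all row sums lie in $\{0,\pm1\}$.*

(iii) *(Edmonds) The incidence matrix of a union of two laminar families is TU.*

(iv) *If $A$ is TU with full row rank and $B$ is a basis of its columns, then $B^{-1}A$ is TU.*

**Theorem 2** (Travers [14]; see also [5]). *Given $e_1,\dots,e_r,z^*\in\mathbb Z_+$ in binary and $\circ_1,\dots,\circ_r\in\{\vee,\wedge\}$, let $\chi_0:\mathbb Z\to\{0,1\}$ be the indicator of $\{0\}$, and let*
$$\chi_j(z)=\chi_{j-1}(z)\circ_j\chi_{j-1}(z-e_j).$$
*Deciding whether $\chi_r(z^*)=1$ is PSPACE-complete.*

This is quantified subset sum: $\chi_r(z^*)$ is the truth value of $\sum_j e_jy_j=z^*$ under the corresponding quantifiers on $y_r,\dots,y_1\in\{0,1\}$.

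**Proposition 1.** *For every $L$, the constraint matrix of (1) is TU, and every optimal solution satisfies $I_ku_k=0$ for all $k\in\mathcal N$.*

*Proof.* As in Huang's reformulation [8], replace row $k$ by the sum of the rows on the path to $k$. The column of $I_k$ becomes a negative unit vector. The column of $u_k$ becomes the indicator of the subtree rooted at $k$. The column of $q_k$ becomes the indicator of the descendants at least $L+1$ levels below $k$. Each of the last two families is laminar, so the new matrix is TU by Theorem 1(iii). Theorem 1(iv), applied to the $u$-columns, recovers the original matrix.

If $\epsilon=\min\{I_k,u_k\}>0$, subtract $\epsilon$ from both variables and add it to the shortage at every child of $k$. This preserves feasibility and saves at least $\epsilon h\omega_k$. $\square$

**Proposition 2.** *FIRST ORDER$(L)$ is in PSPACE. For i.i.d. demands, FIRST ORDER$(0)$ is in P.*

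*Proof.* No order needs to exceed $H$ times the largest demand. All states and values in the dynamic program therefore have polynomially many bits, and depth-first evaluation uses polynomial space.

The second claim is the classical optimality of the myopic policy [15]. Let $y^*$ be the least minimizer of the convex function
$$\ell(y)=\mathbb E\big[h(y-D)^++p(D-y)^+\big].$$
Every policy has stock at least $x-D_1-\dots-D_{j-1}$ in period $j$. Ordering up to $y^*$ minimizes $\ell$ subject to this bound in every period. The least optimal first order is thus $(y^*-x)^+$. $\square$

Until Section 4, let $L=1$ and let the demands be i.i.d. copies of $D$, with distribution function $F$. By Proposition 1, the optimal cost with stock $x$ and $s$ periods remaining satisfies $V_0=0$ and

$$V_s(x)=\ell(x)+\min_{q\in\mathbb Z_+}J_s(x,q),\qquad J_s(x,q)=\mathbb E\,V_{s-1}\big((x-D)^++q\big).$$

Total unimodularity makes $V_s(x)$ the value of a linear program, so $V_s$ is convex. Its slope $v_s(x)=V_s(x+1)-V_s(x)$ is therefore nondecreasing. The slope of $\ell$ is $F(x)-p$. The least optimal order $q_s^*(x)$ is the least $q\ge0$ such that

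$$J_s(x,q+1)-J_s(x,q)=\mathbb E\,v_{s-1}\big((x-D)^++q\big)\ge0.\tag{2}$$

The next lemma is a form of the usual marginal analysis of lost-sales models; compare [10]. We write $\mathbb E[Z;E]$ for the expectation of $Z$ times the indicator of $E$.

**Lemma 1.** *Let $s\ge1$ and $x\in\mathbb Z_+$.*

(i) *We have*
$$F(x)-p\le v_s(x)\le F(x)-p+\mathbb E\big[v_{s-1}(x-D+q_s^*(x));\,D\le x\big].$$

(ii) *Consider the two policies that, with stock $y$ and $s'$ periods remaining, order $q^*_{s'}(y)$ and $q^*_{s'}(y+1)$, respectively. Start both from $x$ with $s$ periods remaining. If, for each $j\le s$, they have the same probability $S_j$ of no shortage in the first $j$ periods, then*
$$v_s(x)=\sum_{j=1}^s(S_j-pS_{j-1}),\qquad S_0=1.\tag{3}$$

*Proof.* Put
$$\Phi(q)=J_s(x+1,q)-J_s(x,q)=\mathbb E[v_{s-1}(x-D+q);D\le x],$$
and let $q'=q_s^*(x+1)$. Comparing the minima at $x$ and $x+1$ gives
$$\Phi(q')\le v_s(x)-F(x)+p\le\Phi(q_s^*(x)).$$
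Iterating each inequality gives the sum in (3) for one of the two policies. This proves (ii) and the upper bound in (i).

If $v_{s-1}(q')\ge0$, then $\Phi(q')\ge0$ by monotonicity. Otherwise,
$$J_s(x+1,q')-J_s(x,q'+1)=-\Pr(D>x)\,v_{s-1}(q')\ge0.$$
In both cases $\min_qJ_s(x+1,q)\ge\min_qJ_s(x,q)$, which is the lower bound in (i). $\square$

## 3. Complexity of Lot-Sizing with Lead Time One

**Theorem 3.** *For any fixed rational $h,p>0$, FIRST ORDER$(1)$ with i.i.d. demands is PSPACE-complete under polynomial-time many-one reductions.*

The proof occupies this section. We first evaluate quantified subset sum by two operations on the slopes of a univariate convex function. We then construct one demand distribution whose dynamic program performs these operations in the required order.

### 3.1. Shifts and Merges

A *profile* is a nondecreasing function $g:\mathbb Z\to[0,1]$ that equals $0$ on the negative integers and $1$ on all sufficiently large integers.

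Let $\nu\ge4$, $n>4\nu$, $K=2^{\nu-1}$ and $b=1/K$. Let $g_1$ be the indicator of $\mathbb Z_+$. Step $t=2,\dots,n$ has an integer *shift* $a_t\ge0$ and forms
$$\tilde g_t(\xi)=\tfrac12\big(g_{t-1}(\xi)+g_{t-1}(\xi-a_t)\big).$$
A step $t\le4\nu$ is *plain*, and sets $g_t=\tilde g_t$. A step $t>4\nu$ is *merging*, and has a further rational parameter $\theta_t\in(0,b]$. It obtains $g_t$ by inserting the $K$ numbers $\theta_t+jb$, $0\le j<K$, into the sorted list $\tilde g_t(0),\tilde g_t(1),\dots$.

Let $f_t(\xi)=\sum_{i<\xi}g_t(i)$, and define $\tilde f_t$ in the same way. For a merging step, define $\pi_t:\mathbb Z\to\mathbb Q$ by
$$\pi_t(0)=0,\qquad\pi_t(\eta+1)-\pi_t(\eta)=b(\eta+1)-\theta_t.$$
The standard description of infimal convolution as a merging of slopes gives

$$f_t(\xi)=\min_{\eta\in\mathbb Z}\big\{\tilde f_t(\xi+\eta)+\pi_t(\eta)\big\}.\tag{4}$$

Indeed, since $0\le\tilde g_t\le1$, the minimum is attained in $[-K,0]$. Moreover, $\pi_t(-j)$ is the sum of the $j$ smallest inserted numbers. For $\xi\ge0$, both sides of (4) are thus the sum of the $\xi$ smallest entries of the merged list. For $\xi<0$, both are zero.

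**Lemma 2.** *From an instance of the problem in Theorem 2, one can compute in polynomial time $\nu$, $n$, steps with $a_t\le nK$ and $a_n=0$, and integers $0\le\xi^\circ\le2nK$ and $0\le j^\circ<K$, such that*
$$\chi_r(z^*)=1\quad\Longleftrightarrow\quad g_{n-1}(\xi^\circ)\ge\theta_n+j^\circ b.$$

*Proof.* Choose the least $\nu$ with $N:=2^{\nu-3}\ge2+z^*+\sum_je_j$, and let $n=4\nu+r+1$. Thus $b=1/(4N)$.

Say that $g$ *encodes* $\chi$ on an integer interval $Z$, with parameters $(i_0,m,c,\epsilon)$, if $0<\epsilon\le b/2$ and, for all $z\in Z$,

$$
\begin{aligned}
g(i_0+mz-1)&\le c+bz,\\
g(i_0+mz)&=c+bz+\epsilon\chi(z),\\
g(i_0+mz+1)&\ge c+bz+\epsilon.
\end{aligned}\tag{5}
$$

Give the plain steps the shifts $1,2,4,\dots,N/2,\ N+1,\ N+1,\ 2N$, followed by zeros. The increments of $8Ng_{4\nu}$ are the coefficients of
$$(1+y+\dots+y^{N-1})(1+y^{N+1})^2(1+y^{2N}).$$
They equal $1$ in degrees $0,\dots,N-1$ and $0$ in degree $N$. In degrees $N+1,\dots,3N-1$ they equal $2$, except for $3$ in degree $2N$ and $1$ in degree $2N+1$. Hence
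$$g_{4\nu}(2N+z)=\tfrac38+bz+\tfrac b2\chi_0(z),\qquad|z|\le N-1.$$
So $g_{4\nu}$ encodes $\chi_0$ on $[-N+2,N-2]$ with parameters $(2N,1,3/8,b/2)$.

Let $t=4\nu+j$ with $1\le j\le r$, and suppose that $g_{t-1}$ encodes $\chi_{j-1}$ on $Z$. Set
$$a_t=me_j,\qquad\tilde c=c-be_j/2,\qquad Z'=Z\cap(Z+e_j).$$
For $z\in Z'$, the profile $\tilde g_t$ satisfies (5) with $\tilde c$ in place of $c$ and with
$$\psi(z)=\tfrac12\big(\chi_{j-1}(z)+\chi_{j-1}(z-e_j)\big)$$
in place of $\chi(z)$. Define $\theta_t\in(0,b]$ and $j_0\in\mathbb Z$ by $\tilde c+\epsilon/2=\theta_t+j_0b$.

For $z\in Z'$, the number $\tilde c+bz+\epsilon/2$ lies in $(0,1)$, so it is the inserted number with index $j_0+z$. Earlier inserted numbers are at most $\tilde c+bz$, and later ones are at least $\tilde c+bz+\epsilon$. Therefore, at position $i_0+j_0+(m+1)z$ and the next position, $g_t$ takes the values
$$\tilde c+bz+\epsilon\min\{\psi(z),\tfrac12\}\qquad\text{and}\qquad\tilde c+bz+\epsilon\max\{\psi(z),\tfrac12\}.$$
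The entry before this pair is at most $\tilde c+bz$, and the entry after it is at least $\tilde c+bz+\epsilon$. The first value records the disjunction of the two bits, and the second records their conjunction. Thus $g_t$ encodes $\chi_j$ on $Z'$ with parameters
$$
\begin{cases}
(i_0+j_0,\ m+1,\ \tilde c,\ \epsilon/2)&\text{if }\circ_j=\vee,\\
(i_0+j_0+1,\ m+1,\ \tilde c+\epsilon/2,\ \epsilon/2)&\text{if }\circ_j=\wedge.
\end{cases}
$$

All these intervals contain $0$ and $z^*$. In particular, $0\le j_0<K$ at every step. With the final parameters, put $\xi^\circ=i_0+mz^*$ and write $c+bz^*+\epsilon/2=\theta_n+j^\circ b$. The equivalence follows from (5). The bounds follow from $i_0\le2N+rK$ and $m\le r+1$. All parameters have $O(\nu+r)$ bits. $\square$

### 3.2. The Demand Distribution

Take the steps from Lemma 2. Put $a_0=a_1=0$ and
$$H=n+1,\qquad R=4nK,\qquad\Gamma=100H^2R,$$
$$U=\sum_{i=1}^{\nu}\Gamma^i,\qquad M=\Gamma^{\nu+1},\qquad\Delta=\Gamma^{\nu+2}.$$
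For $0\le t\le H$, let
$$P_t=(H-t)\Delta,\qquad B_t=\Gamma^{\nu+3+t}.$$
Let $M_t=M$ if $t$ is a merging step, and $M_t=0$ otherwise. Write $Q=P_0$, and note that $100HQ\le B_0$. Finally, let
$$\rho=\lceil20H/(hp)\rceil,\qquad\delta_t=\rho^{2t-4n}\quad(0\le t\le n).$$

The distribution of $D$ is defined as follows.

(a) For $0\le t\le n$, let $F=p-\rho\delta_t$ on $[P_{t+1}+M_{t+1},\,P_t-M_t)$. Let $F(Q)=p$.

(b) For each merging step $t$, let $F=\mu_t$ on $[P_t-M,\,P_t-U)$ and $F=\mu_t+w_t$ on $[P_t-U,\,P_t+M)$. The parameters will be chosen in Lemma 5, subject to
$$p-\rho\delta_t\le\mu_t\le\mu_t+w_t\le p-\delta_t/\rho.\tag{6}$$

(c) For $1\le i\le\nu$, put mass $\delta_0/(2\nu)$ at each of $Q+\Gamma^i$ and $Q+\Gamma^i-2^{i-1}$.

(d) For $0\le t\le n$, put mass $\delta_t/2$ at each of $B_t$ and $B_t+a_t$, adding the masses if $a_t=0$. Put the remaining mass at $B_H$.

Since $\rho\delta_{t-1}=\delta_t/\rho$, condition (6) makes $F$ nondecreasing. The support has $O(n)$ points, and

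$$\Pr(D=0)\ge\frac p2,\qquad\Pr(D=B_H)\ge\frac h2,\qquad F(y)-p\le2\delta_t\ \text{ for }y<B_{t+1}.\tag{7}$$

Call a demand *low* if it is below $B_0$. Low demands are at most $Q+\Gamma^\nu\le2Q$ and have total probability $\lambda=p+\delta_0$.

Step $t$ will be performed with $t+1$ periods remaining, at stocks near
$$X_t=Y_t-(P_1+\dots+P_t),\qquad\text{where }Y_t=B_0+\dots+B_t.$$
The demands in (d) supply the shifts. Part (a) confines the order to a neighborhood of $P_t$, and parts (b) and (c) create the function $\pi_t$ there. Lemmas 3 and 4 hold for every choice of parameters satisfying (6).

**Lemma 3.** *Let $2\le s\le H$ and $0\le t\le n$. Then $q_s^*(x)\le Q$ for all $x$. Moreover,*

(i) *if $x\ge B_t$, then $q_s^*(x)\le P_t+M_t$;*

(ii) *if $x\le B_{t+1}/2$, then $q_s^*(x)\ge P_t-M_t$.*

*In particular, $q_s^*(x)=Q$ for $x\le B_1/2$.*

*Proof.* By Lemma 1(i), $v_{s-1}\ge F-p\ge0$ on $[Q,\infty)$. Hence (2) holds at $q=Q$. This also proves (i) for $t=0$.

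For (i) with $t\ge1$, take $q=P_t+M_t$ in (2). When $D=0$, the slope is at least $F(B_t)-p\ge\delta_t/2$. For every other demand, it is at least $F(q)-p=-\delta_t/\rho$. The expectation is at least $p\delta_t/4-\delta_t/\rho>0$.

For (ii), Lemma 1(i) and the bound $q^*\le Q$ give $v_j(y)\le F(y)-p+v_{j-1}(y+Q)$ for $1\le j\le H$. By iteration,
$$v_{s-1}(y)\le F(y)-p+H\big(F(y+HQ)-p\big).$$
Take $q=P_t-M_t-1$, so that $F(q)-p=-\rho\delta_t$. Every argument $y=(x-D)^++q$ in (2) satisfies $y+HQ<B_{t+1}$, and $y=q$ with probability at least $h/2$. By (7), the expectation is at most $(2H+2)\delta_t-h\rho\delta_t/2<0$. $\square$

### 3.3. The Value Functions

Any demand can occur in any period. We next show that demands belonging to the wrong step contribute only affine terms.

Define $\bar d=0$ for a low demand $d$. Otherwise, let $\bar d$ be the largest $B_t$ not exceeding $d$. For positive multiples $Y$ of $B_0$, define $\sigma_0(Y)=0$ and

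$$\sigma_s(Y)=\Pr(\bar D<Y)-p+\mathbb E\big[\sigma_{s-1}(Y-\bar D);\,\bar D<Y\big].\tag{8}$$

Equivalently, $\sigma_s(Y)$ is the sum in (3) with $S_j=\Pr(\bar D_1+\dots+\bar D_j<Y)$. It does not depend on the parameters in (b).

**Lemma 4.** *Let $2\le t\le n$, let $d$ be a demand with $\bar d<B_t$, and let $|\zeta|\le HR$. Then*
$$v_t(X_t+P_t-d+\zeta)=\sigma_t(Y_t-\bar d).$$

*Proof.* Run either policy of Lemma 1(ii) from this stock, with subsequent demands $d_1,\dots,d_t$. Suppose no shortage occurs before period $j$. All orders are at most $Q$, so the stock minus the demand in period $j$ differs from

$$Y_t-\bar d-\bar d_1-\dots-\bar d_j\tag{9}$$

by at most $5HQ<B_0/2$. Since (9) is a multiple of $B_0$, a shortage occurs if it is negative, and none occurs if it is positive.

Suppose (9) is zero. At most $t+1<\Gamma$ terms are subtracted. By uniqueness of expansions in base $\Gamma$, we have $j=t$, and $(\bar d,\bar d_1,\dots,\bar d_t)$ is a permutation of $(B_0,\dots,B_t)$.

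With $s\ge2$ periods remaining, the stock is then within $B_0/2$ of a sum of $s$ distinct numbers $B_i$. It is therefore at least the largest of them, whose index is at least $s-1$. By Lemma 3(i), the order is at most $P_{s-1}+M$. For $s=t$, the largest index is $t$ because $\bar d\ne B_t$, so this order is at most $P_{t-1}-\Delta+M$.

The first $t-1$ orders thus total at most $P_1+\dots+P_{t-1}-\Delta+HM$. Since $d\ge\bar d$ and $d_i\ge\bar d_i$, the stock minus the demand in the last period is at most $HR+HM-\Delta<0$. Hence a shortage occurs.

Both policies therefore have $S_j=\Pr(\bar D_1+\dots+\bar D_j<Y_t-\bar d)$, and Lemma 1(ii) applies. $\square$

For $1\le t\le n$, put
$$\beta_t=\Pr(D\ge B_{t+1}),\qquad A_t=\mathbb E\big[\sigma_t(Y_t-\bar D);\,\bar D\le B_t\big],\qquad\kappa_t=2\delta_0\delta_1\cdots\delta_t.$$
None of these depends on the parameters in (b). By (7) and (8), $0\le\sigma_t(Y)\le2H\delta_t$ for $0<Y\le Y_t$, and $\sigma_t(Y_t)\ge\delta_t$. Hence

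$$h/2\le\beta_t\le1,\qquad p\delta_t\le A_t\le2H\delta_t.\tag{10}$$

We also need a counting formula. Suppose a trial has outcomes $0,\Gamma,\dots,\Gamma^k$ with probabilities $\varphi_0,\dots,\varphi_k$, and otherwise fails. Consider $j<\Gamma$ independent trials. The probability that none fails and their sum equals $\Gamma+\dots+\Gamma^k$, and the probability that none fails and their sum is smaller, are respectively

$$(j)_k\,\varphi_1\cdots\varphi_k\,\varphi_0^{\,j-k}\quad\text{and}\quad\sum_{i=1}^k(j)_{k-i}\,\varphi_{i+1}\cdots\varphi_k\,(\varphi_0+\dots+\varphi_{i-1})^{j-k+i}.\tag{11}$$

Here $(j)_k$ is the falling factorial, and $i$ indexes the highest digit of the sum that differs from $1$. After scaling, (11) gives $\Pr(\bar D_1+\dots+\bar D_j<Y_t)$ for $j\le H$. Thus $\sigma_{t+1}(Y_t)$ is computable in polynomial time, and by (8) so is $A_t$.

**Lemma 5.** *One can compute in polynomial time parameters satisfying (6) such that, for every merging step $t$,*

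$$A_t+\beta_tv_t(P_t+\eta)=\kappa_t\big(b(\eta+1)-\theta_t\big),\qquad-2K\le\eta\le0.\tag{12}$$

*Proof.* First take any parameters satisfying (6), and start from stock $P_t+\eta$ with $t$ periods remaining. The stock never exceeds $(H+1)Q$. By Lemma 3, both policies in Lemma 1(ii) order $Q$ in every period before the last. Hence (3) applies.

Call a stock *safe* if it is at least $Q+M/2$. Together with an order of $Q$, a low demand reduces the stock by at most $\Gamma^\nu$. Once a safe stock is reached, the next shortage therefore occurs at the first demand that is not low.

There are two ways to avoid a shortage in the first period. With probability $\mu_t$, the demand is at most $P_t-M$ and the next stock is safe. With probability $w_t$, the demand is $P_t-U$ and the next stock is $Q+U+\eta$.

Let $E_l(\eta)$ be the probability that $l$ demands all lie in $[Q,B_0)$ and that their excesses over $Q$ total at most $U+\eta$. Count a demand in (c) as the outcome $\Gamma^i$, and the demand $Q$ as the outcome $0$. The inequality holds if the outcomes total less than $U$, and fails if they total more. If they total $U$, each $i$ occurs once, and the subtracted powers of two have a sum uniform on $\{0,\dots,2K-1\}$. The inequality then holds with conditional probability $1+\eta/(2K)$. Thus $E_l$ is affine and nondecreasing on $[-2K,0]$, with coefficients given by (11).

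From the second period on, the stock is at least $Q$. A demand below $Q$ has probability $p-\rho\delta_0$, causes no shortage, and leads to a safe stock. Conditioning on the first such demand gives, for $j\ge1$,
$$S_j=\mu_t\lambda^{j-1}+w_t\Big(E_{j-1}(\eta)+(p-\rho\delta_0)\sum_{l=0}^{j-2}E_l(\eta)\lambda^{j-2-l}\Big).$$
By (3) and $h=1-p$,
$$v_t(P_t+\eta)=-p+h\sum_{j=1}^{t-1}S_j+S_t=-p+\mu_tC_t+w_t(C_t'+C_t''\eta).$$
The coefficients $C_t,C_t',C_t''$ are computable in polynomial time and do not depend on any parameter in (b). They satisfy
$$C_t=1+\delta_0\sum_{j=0}^{t-2}\lambda^j\in[1,1+H\delta_0],\qquad0\le C_t'\le H,\qquad C_t''\ge\frac{hb}2\Big(\frac{\delta_0}\nu\Big)^\nu.$$
The last bound comes from the term $E_\nu$ in $S_{\nu+1}$.

Consequently, (12) holds for
$$w_t=\frac{\kappa_tb}{\beta_tC_t''},\qquad\mu_t=\frac1{C_t}\Big(p-\frac{A_t}{\beta_t}+\frac{\kappa_t(b-\theta_t)}{\beta_t}-w_tC_t'\Big),$$
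provided these values satisfy (6).

To check (6), note that $\delta_i\le\delta_0^{1/2}$ for all $i$ and that $t>4\nu$. Hence $\kappa_t\le2\delta_0^{2\nu+1}$, so $\kappa_t/\beta_t\le\delta_0$ and
$$0<w_t\le8\delta_0(\nu\delta_0)^\nu/h^2\le\delta_0.$$
Both $\mu_t$ and $\mu_t+w_t$ are therefore within $3H\delta_0\le\delta_t/\rho$ of $p-A_t/\beta_t$. By (10) and the choice of $\rho$,
$$2\delta_t/\rho\le A_t/\beta_t\le\rho\delta_t/2.$$
This proves (6). $\square$

From now on, use the parameters of Lemma 5.

**Lemma 6.** *For $1\le t\le n$ and $|\xi|\le(H-t)R$,*
$$V_{t+1}(X_t+\xi)=V_{t+1}(X_t)+\sigma_{t+1}(Y_t)\,\xi+\kappa_tf_t(\xi).$$

*Proof.* The stock $X_t+\xi$ lies in $[B_t+a_t,\,B_{t+1}/2]$. The demands that it covers are exactly those with $\bar d\le B_t$. On this range, $\ell$ is affine with slope $\Pr(\bar D<Y_t)-p$.

For $t=1$, Lemma 3 fixes the order at $P_1$, and $v_1=F-p$. After a low demand, the slope $v_1$ at the next stock is $\sigma_1(Y_1)$. After demand $B_1$, it is $\sigma_1(B_0)+\delta_0g_1(\xi)$. After demand $B_0$, it is $\sigma_1(B_1)+\delta_1g_1(\xi)$. Larger demands lead to a stock independent of $\xi$. Thus
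$$v_2(X_1+\xi)=\sigma_2(Y_1)+2\delta_0\delta_1g_1(\xi),$$
as required.

Let $t\ge2$, and consider an order $P_t+\eta$ with $-2K\le\eta\le1$. There are three kinds of demand.

- The demands $B_t$ and $B_t+a_t$ lead to $X_{t-1}+\xi+\eta$ and $X_{t-1}+\xi+\eta-a_t$. The induction hypothesis applies because $2K+a_t\le R$.
- Smaller demands contribute affine functions of $\xi+\eta$, with slopes given by Lemma 4.
- Larger demands lead to $P_t+\eta$.

Adding these contributions gives

$$J_{t+1}(X_t+\xi,P_t+\eta)=\text{const}+A_t(\xi+\eta)+\kappa_t\tilde f_t(\xi+\eta)+\beta_tV_t(P_t+\eta),\tag{13}$$

where the constant is independent of $\xi$ and $\eta$.

For a plain step, Lemma 3 shows that $\eta=0$ is optimal. For a merging step, (12) turns (13) into

$$J_{t+1}(X_t+\xi,P_t+\eta)=\text{const}+A_t\xi+\kappa_t\big(\tilde f_t(\xi+\eta)+\pi_t(\eta)\big).\tag{14}$$

The minimum in (4) is attained in $[-K,0]$, which is interior to $[-2K,1]$. By convexity in the order, this minimizer is optimal among all orders.

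In either case, $\min_qJ_{t+1}(X_t+\xi,q)=\text{const}+A_t\xi+\kappa_tf_t(\xi)$. Adding $\ell$ and using (8) and $f_t(0)=0$ completes the induction. $\square$

*Proof of Theorem 3.* Membership in PSPACE is Proposition 2. For hardness, use the distribution constructed above, the horizon $H=n+1$, and
$$x=X_n+\xi^\circ+j^\circ+1,\qquad\bar q=P_n-j^\circ-1.$$
All these data are computable in polynomial time. Since $\xi^\circ+j^\circ+1\le R$ and $a_n=0$, equation (14) gives
$$J_H(x,\bar q+1)-J_H(x,\bar q)=\kappa_n\big(g_{n-1}(\xi^\circ)-\theta_n-j^\circ b\big).$$
By convexity, $q_H^*(x)\le\bar q$ if and only if this difference is nonnegative. By Lemma 2, this is equivalent to $\chi_r(z^*)=1$. $\square$

**Corollary 1.** *For any fixed rational $h,p>0$, computing the exact optimal value of (1) from a given initial stock, with $L=1$ and i.i.d. demands, is PSPACE-hard under polynomial-time Turing reductions.*

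*Proof.* Condition (2) at $q=\bar q$ can be tested from polynomially many values of $V_{H-1}$. $\square$

**Remark 1.** With the demand values and initial stock in unary, dynamic programming solves the problem in polynomial time. The cost differences in our reduction are exponentially small, so Theorem 3 does not conflict with the approximation results in [2, 6].

## 4. Applications

### 4.1. Longer Lead Times and Zero Initial Stock

The i.i.d. instances above start with a large stock. If the demand distribution may vary between periods, this is unnecessary.

**Corollary 2.** *For every fixed $L\ge1$ and fixed rational $h,p>0$, FIRST ORDER$(L)$ with independent demands is PSPACE-complete, even when $x=0$.*

*Proof.* First let $L=1$. Take the construction of Section 3 with $n$ periods, and put
$$y^\circ=X_{n-1}+\xi^\circ,\qquad\tau=\sigma_n(Y_{n-1})+\kappa_{n-1}(\theta_n+j^\circ b)>0.$$
By Lemmas 2 and 6, $v_n(y^\circ)\ge\tau$ if and only if $\chi_r(z^*)=1$. We add three periods at the front, working backward.

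1. Add a period with zero demand. The slope of the value function becomes $h+v_n(y)^+$.
2. Add a period whose demand is $0$ with probability $\gamma=p/(1+h+\tau)$ and $B_H$ otherwise. Ordering nothing is optimal in this period, since the next value function is increasing. For $y<B_H$, the slope becomes
$$\gamma-p+\gamma\big(h+v_n(y)^+\big)=\gamma\big(v_n(y)^+-\tau\big).$$
3. Add a period with zero demand, and start with zero stock.

The least optimal first order is at most $y^\circ$ exactly when $v_n(y^\circ)\ge\tau$.

For $L\ge2$, take such an instance with lead time one and costs $(Lh,p)$. Insert $L-1$ periods of zero demand after every period, and use lead time $L$ and costs $(h,p)$. An order placed in an inserted period also arrives in an inserted period, or after the horizon. It can be postponed to the next original period, or dropped if it can serve no demand, without increasing the cost. So we may assume that orders are placed only in original periods. Each then arrives in the next original period, and each leftover unit costs $Lh$. The two instances therefore have the same optimal first orders. $\square$

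### 4.2. Multistage Stochastic Linear Programs with Fixed Blocks

Consider multistage stochastic linear programs with nonnegative variables $z_k=(y_k,q_k,I_k,u_k)^\top$ and stage cost $hI_k+pu_k$. The constraints are $y_0=x$ and
$$Tz_{\alpha(k)}+Wz_k=\begin{bmatrix}d_k\\0\end{bmatrix},\qquad k\in\mathcal N,$$
where
$$T=\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix},\qquad W=\begin{bmatrix}0&0&-1&1\\-1&0&1&0\end{bmatrix}.$$

**Corollary 3.** *These programs are TU on every scenario tree. With the input encoded as in Definition 1, deciding whether some optimal solution has $q_0\le\bar q$ is PSPACE-complete, even when the right-hand sides are i.i.d.*

*Proof.* We sign the columns from the root downward, as in [13]. Fix a set of columns. We assign a sign to every variable, whether selected or not, starting with $+1$ for $y_0$.

Once $y_j$ is signed, give $q_j$ the opposite sign, and give $I_k$ the sign of $y_j$ for every child $k$ of $j$. The selected terms of $y_j-I_k$ then sum to $0$ or $\pm1$, as do those of $q_j+I_k$. Choose the signs of $u_k$ and $y_k$ to keep the two row sums in $\{0,\pm1\}$. Theorem 1(ii) gives total unimodularity.

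The minimum of $q_0$ over the optimal face is attained at a vertex, which is integral. Eliminating the variables $y_k$ gives (1) with $L=1$, so Proposition 2 and Theorem 3 apply. $\square$

**Remark 2.** The programs in Corollary 3 have two equations and four variables per stage. Their matrices and costs are fixed, and only one right-hand-side entry is random. Unlike the distributions in the PSPACE-hard problems of [3], its distribution does not depend on the decisions.

## References

[1] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[2] W. Chen, M. Dawande, and G. Janakiraman. Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. *Operations Research*, 62(1):81–103, 2014.

[3] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106(3):423–432, 2006.

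[4] M.N. El Agizy. Dynamic inventory models and stochastic programming. *IBM Journal of Research and Development*, 13(4):351–356, 1969.

[5] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015.

[6] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3):674–685, 2009.

[7] G.A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[8] K. Huang. *Multi-stage stochastic programming models in production planning*. PhD thesis, Georgia Institute of Technology, 2005.

[9] S. Karlin and H. Scarf. Inventory models of the Arrow-Harris-Marschak type with time lag. In K.J. Arrow, S. Karlin, and H. Scarf, editors, *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

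[10] T.E. Morton. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review*, 11(4):572–596, 1969.

[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] R. Sun, O.V. Shylo, and A.J. Schaefer. Totally unimodular multistage stochastic programs. *Operations Research Letters*, 43(1):29–33, 2015.

[14] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

[15] A.F. Veinott. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science*, 12(3):206–222, 1965.

[16] L. Xin and D.A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64(6):1556–1565, 2016.

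[17] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944, 2008.
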